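# Analytic Functionals of the Free Brownian Bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta$ be a free Brownian bridge on $[0,1]$ with Lévy area $\mathcal L$, let $V$ be real analytic on $[-1,1]$ and let $\lambda\in\mathbb R$. Unless $V$ is constant and $\lambda=0$, we show that $\int_0^1V(\beta(t))\,dt+\lambda\mathcal L$ has density $\Phi(x)\sqrt{(x-a)(b-x)}$ on an interval $[a,b]$, where $\Phi$ is analytic and strictly positive on the closed interval. This follows from a free counterpart of Malliavin's criterion: the same conclusion holds for every self-adjoint variable with an exponentially decaying Wigner chaos expansion and a non-degenerate free gradient. The criterion also applies to Lévy areas of every order.

## 1 Introduction

This paper determines the regularity of the laws of a large class of functionals of the free Brownian bridge.

For classical Brownian paths, integrals of the form $\int V(\beta(t))\,dt$ were studied by Kac [10] and the stochastic area by Lévy [12]. For a free Brownian bridge $\beta$, Ortmann [16] treated the square norm, which is the case $V(x)=x^2$, and the Lévy area $\mathcal L$. Both are quadratic and can be written as series of free variables. From their R-transforms and free infinite divisibility he obtained a smooth positive density on a single interval, with implicit equations for the density and the maximum of the support.

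We consider
$$X=\int_0^1V(\beta(t))\,dt+\lambda\mathcal L, \tag{1.1}$$
for which no such decomposition is available in general. Since $\|\beta(t)\|\le1$, the function $V$ need only be defined on $[-1,1]$. Suppose that $V$ is real analytic there, that $\lambda$ is real, and that $V$ is non-constant or $\lambda\neq0$. Theorem 5.3 states that the law of $X$ is
$$\Phi(x)\sqrt{(x-a)(b-x)}\;\mathbf 1_{[a,b]}(x)\,dx,\qquad \Phi\text{ real analytic and strictly positive on }[a,b]. \tag{1.2}$$
So the density has no singularities or zeros inside the support, and it vanishes like a square root at both ends. Examples are $\int\beta(t)^p\,dt$ for every integer $p\ge1$, and $\int e^{\beta(t)}dt$. The density and both endpoints are determined by an operator-valued implicit equation.

Malliavin's criterion says that a smooth Wiener functional with non-degenerate gradient has a smooth density, see Nualart [15]. We deduce (1.2) from a free version in the analytic category, Theorem 4.5. Its hypotheses are exponential decay of the chaos expansion and a lower bound on the free gradient (Definition 2.3). The laws of such variables are exactly those of the form (1.2). In Section 6 we verify the hypotheses for finite sums of Wigner integrals whose top kernel is not a finite sum of products. This covers Lévy areas of higher order.

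For finite sums of Wigner integrals, Mai [13] proved that there are no atoms. He also noted that the support is connected, by a result of Guionnet–Shlyakhtenko [8]. For polynomials in finitely many semicirculars, Shlyakhtenko–Skoufranis [17] showed that the Cauchy transform is algebraic, and Fronk–Krüger–Nemish [6] classified the edges in degree two. Alt–Erdős–Krüger [1] described the edges and cusps of operator-valued semicircular laws under a flatness assumption. Guionnet–Huang–Wang [7] replaced flatness by algebraic irreducibility, at all but finitely many bulk points of a non-composite polynomial. These results do not give (1.2), since (1.1) involves infinitely many variables and in general infinitely many chaoses.

Our proof starts from a self-similarity equation for the resolvent, akin to the recursions for Green functions on trees in Lalley [11]. As in [1, 7], its linearisation is studied by a Perron–Frobenius argument. We use Voiculescu's dual system [19], weights in the manner of Combes–Thomas [4], and the relation between fixed points of positive maps and commutants of Cuntz families from Bratteli–Jorgensen–Kishimoto–Werner [3]. The two Cuntz families in Section 3.3 resemble the pairs of boundary realisations of Hebisch–Kuhn–Steger [9].

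We make no claim about free infinite divisibility, and we do not consider the tensor-valued signature of [16].

## 2 Free Probability on Fock Space

### 2.1 Wigner Integrals and the Gradient

We recall the setting of Biane–Speicher [2]. Let $H$ be the complexification of a separable real Hilbert space with real orthonormal basis $(e_h)$. Let $\mathcal F=\bigoplus_{n\ge0}H^{\otimes n}$ have vacuum $\Omega$, let $P_n$ be the projection onto $H^{\otimes n}$, and put $P=P_0$. Inner products are linear in the second variable, $uv^*$ is the operator $\langle v,\cdot\rangle u$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

For $f\in H^{\otimes n}$ and $i+j=n$, let $f^{(i,j)}\colon H^{\otimes j}\to H^{\otimes i}$ be contraction with the last $j$ variables of $f$ in reverse order. Then $\|f^{(i,j)}\|_2=\|f\|$. The *Wigner integral* of $f$ is
$$W(f)=\sum_{i+j=n}f^{(i,j)}\otimes1, \tag{2.1}$$
where each term acts on the first $j$ letters of a word and kills shorter words. In particular $\|W(f)\|\le(n+1)\|f\|$. These operators generate a von Neumann algebra $\mathcal A$ with faithful trace $\phi=\langle\Omega,\cdot\,\Omega\rangle$. Their mirror images $W'(f)$ act on the last letters, commute with $\mathcal A$ and satisfy $W'(v)u=W(u)v$.

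Put $r_hv=v\otimes e_h$ and $d_h=r_h+r_h^*=W'(e_h)$, and define $\Psi(Y)=\sum_hr_hYr_h^*$. For self-adjoint $X=\sum_nW(f_n)$ let
$$K=X-\Psi(X),\qquad T_h=[X,r_h]=[r_h^*,X]=r_h^*K=Kr_h. \tag{2.2}$$
The two commutators agree because $X$ commutes with $d_h$, so $T_h$ is self-adjoint. By (2.1) we have $P_iKP_j=f_{i+j}^{(i,j)}$. Under the identification $A\otimes B\mapsto APB$, the family $(T_h)$ is the free Malliavin gradient of $X$.

**Definition 2.3.** A self-adjoint $X=\sum_nW(f_n)$ is *analytic* if $\|f_n\|\le Ce^{-\kappa n}$ for some $C,\kappa>0$. It is *non-degenerate* if for some $c>0$
$$\sum_h\|YT_hZ\|_2^2\ge c^2\,\phi(Y^*Y)\,\phi(Z^*Z)\qquad\text{for all }Y,Z\in\mathcal A. \tag{2.4}$$

We shall need another form of (2.4). To an operator $U=\sum uv^*$ associate the map $\widehat U(D)=\sum W'(u)DW'(v)^*$ on Hilbert–Schmidt operators. By the mirror image of (2.1), the block $P_iUP_j$ contributes $(i+1)(j+1)$ partial contractions to $\widehat U$. Each has norm at most $\|P_iUP_j\|_2$ and shifts the two degrees by fixed amounts, of size at most $i$ and $j$. Hence
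$$\|\widehat U\|\le|U|:=\sum_{i,j}(i+1)(j+1)\|P_iUP_j\|_2 .$$
The same holds for the column $\widehat T=(\widehat T_h)_h$, with $\|f_{i+j+1}\|$ in place of $\|P_iUP_j\|_2$. If $\xi=Y\Omega$ and $\zeta=Z\Omega$, then $YUZ^*=\widehat U(\xi\zeta^*)$. For analytic $X$, condition (2.4) is therefore equivalent to
$$\|\widehat T(\xi\zeta^*)\|\ge c\|\xi\|\|\zeta\|\qquad\text{for all }\xi,\zeta\in\mathcal F. \tag{2.5}$$

### 2.2 Weighted Spaces

From here until the end of Section 4, $X$ is analytic and non-degenerate. For $0<\epsilon<\kappa/3$ put $\omega_n=(1+\epsilon n)^2e^{\epsilon n}$, so that $e^\epsilon\le\omega_{n+1}/\omega_n\le e^{3\epsilon}$. Let $\mathcal F_\pm$ be the mutually dual Hilbert spaces with norms
$$\|v\|_\pm^2=\sum_n\omega_n^{\pm2}\|P_nv\|^2 .$$
The operator $K$ and the column $(T_h)$ are Hilbert–Schmidt from $\mathcal F_-$ to $\mathcal F_+$. The column $(r_h^*)$ has norm at most $e^{-\epsilon}$ on $\mathcal F_+$ and at most $e^{3\epsilon}$ on $\mathcal F_-$.

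Let $\mathfrak B$ be the Banach space of bounded operators $\mathcal F_+\to\mathcal F_-$. Its elements are bounded sesquilinear forms on $\mathcal F_+$, so adjoints and positivity make sense. The inner product of $\mathcal F_+$ is an order unit $\mathbb I\in\mathfrak B$. The map $\Psi$ has norm at most $e^{-2\epsilon}$ on $\mathfrak B$.

By (2.1),
$$\|P_nW(u)v\|\le\sum_{p\ge0}\sum_{i+j=n}\|P_{i+p}u\|\,\|P_{j+p}v\|.$$
We also have $\omega_{i+j}\le2(e^{\epsilon i}\omega_j+\omega_ie^{\epsilon j})$ and $\sum_n(n+1)e^{\epsilon n}\|P_nu\|\le C\|u\|_+$. Young's inequality gives $\|W(u)v\|_+\le C\|u\|_+\|v\|_+$. Thus $W'(v)$ has norm at most $C\|v\|_+$ on each of $\mathcal F_+$, $\mathcal F$ and $\mathcal F_-$.

Call $Y\in\mathfrak B$ *equivariant* if it commutes with every $d_h$. In that case $Yv=W'(v)Y\Omega$ by density, and so $\|Y\|_{\mathfrak B}\le C\|Y\Omega\|_-$. In particular a non-zero positive equivariant $Y$ has $\langle\Omega,Y\Omega\rangle>0$.

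**Lemma 2.6.** *For every sufficiently small $\epsilon$ there is $c'>0$ such that all equivariant $Y,Z\in\mathfrak B$ satisfy*
$$\Big(\sum_h\|YT_hZ\|_2^2\Big)^{1/2}\ge c'\|Y\|_{\mathfrak B}\|Z\|_{\mathfrak B},$$
*where the Hilbert–Schmidt norms are taken from $\mathcal F_+$ to $\mathcal F_-$.*

*Proof.* Conjugating $\widehat T$ by the weight in both factors changes it by an operator of norm at most
$$\sum_{i,j}(i+1)(j+1)\big(e^{3\epsilon(i+j)}-1\big)\|f_{i+j+1}\|.$$
For small $\epsilon$ this is less than $c/2$. The weights preserve rank-one operators, so (2.5) holds on $\mathcal F_-$ with constant $c/2$. Apply it to $\xi=Y\Omega$ and $\zeta=Z^*\Omega$. ∎

We fix $\epsilon$ so small that the lemma holds for it and for all smaller values.

## 3 The Resolvent of an Analytic Functional

Let $\mu$ be the law of $X$, and let $a,b$ be the minimum and maximum of its support. Put $R(z)=(X-z)^{-1}$ and $G(z)=\phi(R(z))$.

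### 3.1 A Uniform Bound

**Proposition 3.1.** *We have $\sup_{z\notin\mathbb R}\|R(z)\|_{\mathfrak B}<\infty$. In particular $\mu$ has a bounded density $\rho$.*

*Proof.* Write $N=\|R\|_{\mathfrak B}$ and consider the column $A=(RT_hR)_h$. By (2.2), $RT_hR=Rr_h^*-r_h^*R$, so $A$ has operator norm at most $CN$.

Approximate the column $(T_h)$ within Hilbert–Schmidt distance $c'/2$ by a column of finite rank $m$. Then $A$ is within distance $c'N^2/2$ of an operator of rank at most $m$. Splitting $A$ by the projection onto the range of that operator gives
$$\|A\|_2\le\sqrt m\,CN+c'N^2/2 .$$
On the other hand $\|A\|_2\ge c'N^2$ by Lemma 2.6. So $N$ is bounded independently of $z$. Hence $G$ is bounded, and Stieltjes inversion gives the last assertion. ∎

The same bound holds, with a different constant, for every smaller $\epsilon$.

### 3.2 An Implicit Equation

Put $K_z=K-(z+1)P$, and for $g\in\mathfrak B$ put $g_0=P+\Psi(g)$. We call $(z,g)$ a *solution* if $1+g_0K_z$ is invertible on $\mathcal F_-$ and
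$$g=\Theta(z,g):=(1+g_0K_z)^{-1}g_0 . \tag{3.2}$$
If $(z,g)$ is a solution then so is $(\bar z,g^*)$.

We have $X-z=\big(P+\Psi(X-z)\big)+K_z$, and the first summand has inverse $R_0=P+\Psi(R)$. The resolvent identity therefore shows that $(z,R(z))$ is a solution, with $(1+R_0K_z)^{-1}=1-RK_z$. Let $\mathcal R$ be the closure of $\{(z,R(z)):z\notin\mathbb R\}$ in $\mathbb C\times\mathfrak B$. The preceding identities pass to the limit, so $\mathcal R$ consists of solutions.

Define operators on $\mathcal F_+$ and on $\mathfrak B$ by
$$B_h(g)=r_h^*-T_hg,\qquad S_h(g)=r_h+T_hg,$$
$$\mathcal M_{g',g}(Y)=\sum_hB_h(g')^*\,Y\,B_h(g),\qquad\mathcal C_g=\mathcal M_{g,g}.$$
For $\Theta=\Theta(z,g)$ we have $\Theta=g_0(1-K_z\Theta)=(1-\Theta K_z)g_0$. With $\Theta'=\Theta(z',g')$ it follows that
$$\Theta-\Theta'=(1-\Theta'K_{z'})\,\Psi(g-g')\,(1-K_z\Theta)+(z-z')\,\Theta'P\Theta .$$
So the derivative of $\Theta$ at a solution is $(\dot z,\dot g)\mapsto\mathcal M_{g^*,g}(\dot g)+\dot z\,gPg$. Moreover any two solutions satisfy
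$$g-g'=\mathcal M_{g'^*,g}(g-g')+(z-z')\,g'Pg, \tag{3.3}$$
and in particular
$$(1-\mathcal C_g)\operatorname{Im}g=(\operatorname{Im}z)\,g^*Pg. \tag{3.4}$$

**Lemma 3.5.** *Every bounded sequence of non-real $z_\nu$ has a subsequence along which $R(z_\nu)$ converges in $\mathfrak B$.*

*Proof.* We show by induction on $j$ that $\{P_jR(z_\nu)v\}$ is precompact for each $v\in\mathcal F_+$. For $j=0$ this follows from Proposition 3.1. For $j\ge1$,
$$P_jRv=\Psi(P_{j-1}R)(v-K_zRv).$$
The vectors $v-K_zRv$ form a precompact subset of $\mathcal F_+$, because $K$ and $P$ are compact. The operators $\Psi(P_{j-1}R)$ are uniformly bounded, and by induction their values on each basis word form a precompact set. This proves the claim.

Proposition 3.1 with $\epsilon/2$ shows that the components of $Rv$ of large degree are uniformly small in $\mathcal F_-$. So we can pass to a subsequence along which $z_\nu$ converges and both $R(z_\nu)$ and $R(\bar z_\nu)$ converge strongly. By compactness of $K_z$, the product $R_0K_zR$ then converges in norm. So does $R=(1-\Psi)^{-1}(P-R_0K_zR)$. ∎

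For $(z,g)\in\mathcal R$ put
$$J=\sum_kS_k(g)T_k-(X-z)P=K-PX-XP+zP+\sum_kT_kgT_k .$$
This is Hilbert–Schmidt from $\mathcal F_-$ to $\mathcal F_+$. Writing $B_h=B_h(g)$ and $S_h=S_h(g)$, we have
$$S_h+B_h=d_h,\qquad gB_h=r_h^*g,\qquad B_hS_k=\delta_{hk},\qquad B_hJ=T_h=J\,B_h(g^*)^*. \tag{3.6}$$
Indeed, for $g=R(z)$ we have $B_h=(X-z)r_h^*R$ and $S_h=(X-z)r_hR$, which gives every equality but the last. The last follows on taking adjoints, since $J^*$ is the operator associated with $(\bar z,g^*)$. Continuity extends (3.6) to $\mathcal R$.

We write $\operatorname{sr}$ for the spectral radius. Since $\mathcal C_g$ is a positive map, $\operatorname{sr}\mathcal C_g$ belongs to its spectrum. Let $B^{(k)}(g)$ be the column of all products $B_{h_k}\cdots B_{h_1}$. Then
$$\mathcal M_{g',g}^k(Y)=B^{(k)}(g')^*(Y\otimes1)B^{(k)}(g),\qquad\|\mathcal C_g^k\|=\|B^{(k)}(g)\|^2 .$$
Consequently $(\operatorname{sr}\mathcal M_{g',g})^2\le\operatorname{sr}\mathcal C_{g'}\cdot\operatorname{sr}\mathcal C_g$.

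**Lemma 3.7.** *If $(z,g),(z',g')\in\mathcal R$, then $\mathcal M_{g',g}$ has spectral radius at most $1$ and essential spectral radius at most $e^{-\epsilon}$.*

*Proof.* Telescoping and using $gB_h=r_h^*g$ gives
$$B_{h_k}\cdots B_{h_1}=r^*_{h_k}\cdots r^*_{h_1}-\sum_{j=1}^kr^*_{h_k}\cdots r^*_{h_{j+1}}\,T_{h_j}\,r^*_{h_{j-1}}\cdots r^*_{h_1}\,g. \tag{3.8}$$
The bound of Proposition 3.1 for any $\epsilon'\le\epsilon$ is inherited by $g$. So the column $(r^*_{h_{j-1}}\cdots r^*_{h_1}g)$ has norm at most $C_{\epsilon'}e^{3\epsilon'j}$. As $\epsilon'$ is arbitrary, $\|B^{(k)}(g)\|$ grows subexponentially, which proves the first assertion.

Fix $k$. Each column $(r^*_{h_k}\cdots r^*_{h_{j+1}}T_{h_j})$, indexed by $h_j,\dots,h_k$, is compact. By (3.8) there is a finite-rank orthogonal projection $Q$ on $\mathcal F_+$ with
$$\|((1-Q)\otimes1)B^{(k)}\|\le2e^{-\epsilon k}$$
for both $g$ and $g'$. Thus $\mathcal M_{g',g}^k$ differs from the finite-rank map $Y\mapsto\mathcal M_{g',g}^k(Q^*YQ)$ by at most
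$$2e^{-\epsilon k}\big(\|B^{(k)}(g)\|+\|B^{(k)}(g')\|\big).$$
Take $k$th roots and let $k\to\infty$. ∎

If $1$ lies in the spectrum of such a map, it is therefore an isolated eigenvalue of finite algebraic multiplicity.

**Proposition 3.9.** *For $z\in\mathbb C\setminus[a,b]$ we have $\operatorname{sr}\mathcal C_{R(z)}<1$, and $R(z)$ is the only solution $g$ of (3.2) with $\operatorname{sr}\mathcal C_g\le1$.*

*Proof.* For $v\in\mathcal F_+$ we have $Rv\in\mathcal F$, so the column $(r^*_{h_j}\cdots r^*_{h_1}Rv)$ tends to zero as $j\to\infty$. By (3.8), $B^{(k)}(R)v\to0$. Hence $\mathcal C_R$ has no non-zero fixed point, and Lemma 3.7 gives $\operatorname{sr}\mathcal C_R<1$. The same holds for $R^*=R(\bar z)$.

If $g$ is a solution with $\operatorname{sr}\mathcal C_g\le1$, then $\operatorname{sr}\mathcal M_{R^*,g}<1$. By (3.3) this map fixes $g-R$, so $g=R$. ∎

### 3.3 The Linearised Equation on the Real Axis

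**Proposition 3.10.** *Let $(x,g)\in\mathcal R$ with $x$ real, and suppose that $1$ is an eigenvalue of both $\mathcal C_g$ and $\mathcal C_{g^*}$.*

1. *The eigenvalue $1$ of $\mathcal C_g$ is algebraically simple. It has an eigenvector $Y\ge0$ with $\langle\Omega,Y\Omega\rangle>0$ and a left eigenvector $\ell$ with $\ell(Y)>0$. If $g=g^*$ then also $\ell(gPg)>0$.*
2. *If $\operatorname{Im}g$ is positive and non-zero, then $1-\mathcal M_{g^*,g}$ is invertible.*

*Proof.* A tilde marks the objects associated with $g^*$.

*Step 1: two Cuntz families.* Let $p$ be the order of the pole at $1$ of the resolvent of $\mathcal C_g$, and put
$$\Pi=\lim_{t\downarrow1}(t-1)^p(t-\mathcal C_g)^{-1}.$$
This is a non-zero positive map whose range consists of fixed points. So $Y=\Pi(\mathbb I)$ is a non-zero positive fixed point. Write $Y=\Lambda^*\Lambda$, where $\Lambda$ maps $\mathcal F_+$ onto a dense subspace of a Hilbert space $\mathcal H$.

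From $Y=\sum B_h^*YB_h$ and $B_hS_k=\delta_{hk}$ we get $S_h^*YS_k=\delta_{hk}Y$ and $YS_h=B_h^*Y$. Hence there are isometries $\mathsf S_h$ on $\mathcal H$ with orthogonal ranges such that
$$\mathsf S_h\Lambda=\Lambda S_h,\qquad\mathsf S_h^*\Lambda=\Lambda B_h,\qquad\sum_h\mathsf S_h\mathsf S_h^*=1 .$$
The operators $\mathsf d_h=\mathsf S_h+\mathsf S_h^*$ satisfy $\mathsf d_h\Lambda=\Lambda d_h$. In particular $Y$ is equivariant, so $\langle\Omega,Y\Omega\rangle>0$.

Construct $\tilde Y,\tilde\Lambda,\tilde{\mathsf S}_h$ in the same way. Put $\mathsf T_h=\Lambda T_h\tilde\Lambda^*$ and $\mathsf J=\Lambda J\tilde\Lambda^*$. These are Hilbert–Schmidt, and (3.6) gives
$$\mathsf S_h^*\mathsf J=\mathsf T_h=\mathsf J\tilde{\mathsf S}_h . \tag{3.11}$$
Lemma 2.6, applied to $\Lambda^*E\Lambda$ and $\tilde\Lambda^*\tilde E\tilde\Lambda$, has the following consequence.

> $(*)$ If $E$ and $\tilde E$ are non-zero projections commuting with all $\mathsf d_h$ and all $\tilde{\mathsf d}_h$ respectively, then $E\mathsf T_h\tilde E\ne0$ for some $h$.

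*Step 2: the pole is simple.* Define $\ell(Z)=\operatorname{Tr}(\tilde\Lambda J^*ZJ\tilde\Lambda^*)$ for $Z\in\mathfrak B$. Since $B_hJ\tilde\Lambda^*=T_h\tilde\Lambda^*=J\tilde\Lambda^*\tilde{\mathsf S}_h$,
$$\ell(\mathcal C_gZ)=\sum_h\operatorname{Tr}(\tilde\Lambda T_hZT_h\tilde\Lambda^*)=\ell(Z).$$
By $(*)$ we have $\ell(Y)=\sum\|\mathsf T_h\|_2^2>0$. As $\ell(Y)=\lim(t-1)^{p-1}\ell(\mathbb I)$, this forces $p=1$. If $g=g^*$, then $\tilde\Lambda=\Lambda$, and since $T_hg\Omega=-B_h\Omega$,
$$\ell(gPg)=\sum_h\|\Lambda B_h\Omega\|^2=\langle\Omega,Y\Omega\rangle>0 .$$

Now $\Pi$ is a positive projection onto the fixed points of $\mathcal C_g$. So every self-adjoint fixed point $Z$ satisfies $\pm Z\le\|Z\|Y$ and has the form $\Lambda^*N\Lambda$ with $N$ bounded. The fixed point equation becomes $N=\sum\mathsf S_hN\mathsf S_h^*$. This holds exactly when $N$ lies in the commutant $\mathcal N$ of $\{\mathsf S_h,\mathsf S_h^*\}$. The eigenspace is therefore $\Lambda^*\mathcal N\Lambda$, and $\mathcal N$ is finite-dimensional.

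*Step 3: $\mathcal N=\mathbb C$.* Call a trace class operator $D$ on $\mathcal H$ *stationary* if $D=\sum\mathsf S_h^*D\mathsf S_h$. A stationary $D$ is determined by the values $\operatorname{Tr}(DN)$ for $N\in\mathcal N$. Indeed, for bounded $A$, take a weak-$*$ cluster point $N$ of the Cesàro means of its iterates under $A\mapsto\sum\mathsf S_hA\mathsf S_h^*$. Then $N\in\mathcal N$ and $\operatorname{Tr}(DA)=\operatorname{Tr}(DN)$. By (3.11), the operator
$$\mathsf D=\mathsf J\mathsf J^*=\sum_h\mathsf T_h\mathsf T_h^*$$
is stationary.

Suppose that $\mathcal N\ne\mathbb C$. The functional $\operatorname{Tr}(\mathsf D\,\cdot)$ on $\mathcal N$ has a density with respect to a faithful trace. Choose a projection $E\in\mathcal N$, different from $0$ and $1$, that commutes with this density. Then $[\mathsf D,E]$ is stationary and annihilates $\mathcal N$, so it vanishes.

It follows that $\mathsf J^*E\mathcal H$ and $\mathsf J^*(1-E)\mathcal H$ are orthogonal. Both are invariant under the $\tilde{\mathsf S}_h^*$, by (3.11). Let $\tilde E$ project onto the smallest closed subspace that contains $\mathsf J^*E\mathcal H$ and is invariant under the $\tilde{\mathsf S}_h$. This subspace reduces every $\tilde{\mathsf S}_h$ and is orthogonal to $\mathsf J^*(1-E)\mathcal H$. Hence $E\mathsf J=\mathsf J\tilde E$, and so
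$$(1-E)\mathsf T_h\tilde E=0=E\mathsf T_h(1-\tilde E)\qquad\text{for all }h.$$
By $(*)$ both $\tilde E$ and $1-\tilde E$ vanish, which is absurd. This proves (1), and the same argument applies to $g^*$.

*Step 4: proof of (2).* By (3.4), $\operatorname{Im}g$ is fixed by both $\mathcal C_g$ and $\mathcal C_{g^*}$. After rescaling we may thus take $Y=\tilde Y=\operatorname{Im}g$ and $\Lambda=\tilde\Lambda$. Then $\mathsf T_h$ is self-adjoint, $\mathsf d_h=\tilde{\mathsf d}_h$, and
$$\mathsf S_h-\tilde{\mathsf S}_h=2i\,\mathsf T_h .$$

By Lemma 3.7 it suffices to exclude a non-zero fixed point $Z$ of $\mathcal M_{g^*,g}$. For every $k$ such a $Z$ satisfies
$$|\langle u,Zv\rangle|\le\|Z\|\,\langle u,\mathcal C_{g^*}^k(\mathbb I)u\rangle^{1/2}\,\langle v,\mathcal C_g^k(\mathbb I)v\rangle^{1/2}.$$
Taking Abel means in $k$ and using Cauchy–Schwarz and $p=1$ gives $|\langle u,Zv\rangle|\le C\|\Lambda u\|\|\Lambda v\|$. So $Z=\Lambda^*U\Lambda$ with $U=\sum\tilde{\mathsf S}_hU\mathsf S_h^*$. Thus $U$ intertwines the two families and their adjoints. Both families are irreducible by Step 3, so we may assume that $U$ is unitary, with $\tilde{\mathsf S}_h=U\mathsf S_hU^*$.

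The non-zero operator $\mathsf D=\sum\mathsf T_h^2$ is stationary for both families, and stationary operators are now determined by their trace. Hence $U$ commutes with $\mathsf D$. Since $\mathsf D$ is compact, $U$ has an eigenvalue. Let $E$ be the corresponding eigenprojection. It commutes with every $\mathsf d_h$, because $U$ does. But
$$2i\,E\mathsf T_hE=E(\mathsf S_h-U\mathsf S_hU^*)E=0,$$
which contradicts $(*)$. ∎

## 4 The Density

### 4.1 A Lower Bound

The next lemma is in the spirit of the Fredholm module proof that the reduced C\*-algebra of a free group has no non-trivial projections, see Connes [5, IV.5].

**Lemma 4.1.** *If $A\in\mathcal A$ is self-adjoint and $K_A=A-\Psi(A)$ is Hilbert–Schmidt, then*
$$\operatorname{dist}\big(\phi(A-\sin A),\,2\pi\mathbb Z\big)\le\big\|e^{iA}-e^{i\Psi(A)}\big\|_2^3 .$$

*Proof.* Put $u=e^{itA}$, $u_0=e^{it\Psi(A)}=P+\Psi(u)$ and $U_t=u_0^*u$. Then $\dot U_t=iu_0^*K_Au$, so $U_t-1$ is Hilbert–Schmidt. The regularised determinant $\det_2U=\prod_j\lambda_je^{1-\lambda_j}$, taken over the eigenvalues of $U$ (see [18, Chapter 9]), satisfies
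$$\frac d{dt}\log{\det}_2U_t=\operatorname{Tr}\big((U_t^{-1}-1)\dot U_t\big)=i\operatorname{Tr}\big(K_A(1-uu_0^*)\big).$$
Using $1=P+\sum r_hr_h^*$ we find
$$\operatorname{Tr}\big(K_A(1-uu_0^*)\big)=\phi\big(A(1-u)\big)+\sum_h\operatorname{Tr}\big([A,r_h]\,(r_h-ur_hu^*)\big).$$
Since $A$ and $u$ commute with $d_h$, the operator $[A,r_h]$ is self-adjoint and $r_h-ur_hu^*$ is skew-adjoint. Both are Hilbert–Schmidt, so the sum is purely imaginary.

Integrating over $t\in[0,1]$ therefore gives
$$\sum_j(\theta_j-\sin\theta_j)\equiv\phi(A-\sin A)\pmod{2\pi},$$
where $e^{i\theta_j}$, with $|\theta_j|\le\pi$, are the eigenvalues of $U_1$. The result follows from $|\theta-\sin\theta|\le|\theta|^3/6\le|e^{i\theta}-1|^3$. ∎

**Proposition 4.2.** *Let $F$ be the distribution function of $\mu$. Then $\min(F(x),1-F(x))\le C\rho(x)^3$ for almost every $x$.*

*Proof.* Let $z=x+i\eta$ with $\eta>0$. Put $\alpha(t)=2\arg(t-\bar z)\in(0,2\pi)$ and $A=\alpha(X)$. The function $\alpha$ extends holomorphically near $\mathbb R$, and $\alpha(\Psi(X))=\alpha(0)P+\Psi(A)$. As $K$ is Hilbert–Schmidt, Cauchy's formula shows that $K_A$ is too.

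We have $e^{iA}=1+2i\eta R$, and hence
$$e^{iA}-e^{i\Psi(A)}=2i\eta\,(R-\Psi(R))=2i\eta\,\big(RP-RK\Psi(R)\big).$$
Now $\|Rv\|=\|W'(v)R\Omega\|\le C\|v\|_+\|R\Omega\|$, and the same bound holds for $R^*$ and $\Psi(R^*)$. Since $\eta\|R\Omega\|^2=\operatorname{Im}G(z)$, the displayed operator has Hilbert–Schmidt norm at most
$$2\sqrt{\eta\operatorname{Im}G(z)}+C\operatorname{Im}G(z).$$
As $\eta\downarrow0$ we have $\phi(A-\sin A)\to2\pi F(x)$, and $\operatorname{Im}G(z)\to\pi\rho(x)$ for almost every $x$. Apply Lemma 4.1. ∎

### 4.2 The Interior of the Support

For real $x$, Lemma 3.5 provides a limit $g$ of $R(z_\nu)$ along some sequence $z_\nu=x+i\eta_\nu$ with $\eta_\nu\downarrow0$. We call such a $g$ a *boundary value* at $x$. It is equivariant and $\operatorname{Im}g\ge0$.

Suppose that $1-\mathcal M_{g^*,g}$ is invertible. By the implicit function theorem, the solutions near $(x,g)$ form the graph of a holomorphic function of $z$. That function agrees with $R$ near $z_\nu$ for large $\nu$. So it continues $R$ from the upper half-plane to a neighbourhood of $x$.

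**Proposition 4.3.** *If a boundary value at $x$ has $\operatorname{Im}g\ne0$, then $\rho$ is analytic and positive near $x$. This is the case for every $x\in(a,b)$.*

*Proof.* By (3.4) the hypothesis of Proposition 3.10 holds, so $1-\mathcal M_{g^*,g}$ is invertible. Hence $G$ continues analytically across $x$, with $\operatorname{Im}G(x)=\langle\Omega,\operatorname{Im}g\,\Omega\rangle>0$.

If $x\in(a,b)$, then $\rho$ is essentially bounded away from zero near $x$, by Proposition 4.2. So $\operatorname{Im}G(z_\nu)$ is bounded away from zero and $\operatorname{Im}g\ne0$. ∎

### 4.3 The Endpoints of the Support

**Proposition 4.4.** *Let $x\in\{a,b\}$. Every boundary value $g$ at $x$ is self-adjoint and has $\operatorname{sr}\mathcal C_g=1$. The function $\rho(t)/\sqrt{|t-x|}$ on $(a,b)$ extends analytically to $x$, with a positive value there.*

*Proof.* Proposition 4.3 forces $g=g^*$. If $1-\mathcal C_g$ were invertible, then $R$ would continue across $x$. By local uniqueness the continuation would be self-adjoint on the real axis, which is impossible since $x$ lies in the support. So $\operatorname{sr}\mathcal C_g=1$ and Proposition 3.10(1) applies. Normalise $\langle\Omega,Y\Omega\rangle=1$.

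The derivative of $g'-\Theta(z,g')$ at $(x,g)$ is
$$(\dot z,\dot g)\mapsto(1-\mathcal C_g)\dot g-\dot z\,gPg .$$
The range of $1-\mathcal C_g$ is $\ker\ell$, and $\ell(gPg)>0$. So this derivative is onto, with kernel spanned by $(0,Y)$. The solutions near $(x,g)$ therefore form a holomorphic curve $(z(\theta),g(\theta))$, which we parametrise by
$$\theta=\langle\Omega,(g(\theta)-g)\Omega\rangle .$$
By symmetry $z(\bar\theta)=\overline{z(\theta)}$ and $g(\bar\theta)=g(\theta)^*$. The curve contains $(z_\nu,R(z_\nu))$ for large $\nu$, so $z(\theta)$ is not constant. Thus
$$z(\theta)=x+\gamma\theta^k+O(\theta^{k+1}),\qquad k\ge2,\quad\gamma\in\mathbb R\setminus\{0\}.$$

*We claim that $g(\theta)=R(z(\theta))$ whenever $\theta$ is small, $\operatorname{Im}\theta>0$ and $\operatorname{Im}z(\theta)>0$.* In a fixed disc about $1$, the spectrum of $\mathcal C_{g(\theta)}$ consists of one simple eigenvalue $\lambda_\theta$, with a left eigenvector $\ell_\theta\to\ell$. Apply $\ell_\theta$ to (3.4) and use $\operatorname{Im}g(\theta)=(\operatorname{Im}\theta)(Y+o(1))$. This gives
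$$1-\lambda_\theta=\frac{\operatorname{Im}z(\theta)}{\operatorname{Im}\theta}\left(\frac{\ell(gPg)}{\ell(Y)}+o(1)\right),$$
so $\operatorname{Re}\lambda_\theta<1$. The spectral radius of $\mathcal C_{g(\theta)}$ lies in its spectrum and is at most $1+o(1)$. If it were at least $1$ it would equal $\lambda_\theta$. It is therefore less than $1$, and the claim follows from Proposition 3.9.

For these $\theta$ we have
$$G(z(\theta))=\langle\Omega,g\Omega\rangle+\theta .$$
So the equation $z(\theta)=x+i\eta$ has at most one small root in the upper half-plane. It has at least two such roots if $k\ge4$, or if $k=3$ and $\gamma>0$. If $k=3$ and $\gamma<0$, then for real $t$ near $x$ the limiting root has argument close to $\pi/3$ or $2\pi/3$. The density would then be positive on both sides of the endpoint $x$. Hence $k=2$.

It follows that $\theta=\vartheta\big(\sqrt{(z-x)/\gamma}\big)$, where the square root is taken in the upper half-plane and $\vartheta(w)=w+\cdots$ is a convergent series with real coefficients. So the density vanishes on one side of $x$. On the other side it equals $\pi^{-1}\operatorname{Im}\vartheta\big(i\sqrt{|t-x|/|\gamma|}\big)$, which has the required form. ∎

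Propositions 3.1, 3.9, 4.3 and 4.4 together give our criterion.

**Theorem 4.5.** *Let $X$ be self-adjoint, analytic and non-degenerate. Then its law has the form (1.2).*

*For $z\notin[a,b]$ we have $G(z)=\langle\Omega,g\Omega\rangle$, where $g$ is the unique solution of (3.2) with $\operatorname{sr}\mathcal C_g\le1$. The numbers $a$ and $b$ are the smallest and the largest real $z$ at which (3.2) has a self-adjoint solution with $\operatorname{sr}\mathcal C_g=1$.*

**Remark 4.6.** Every law of the form (1.2) arises in this way. For such a law, $F^{2/3}$ and $(1-F)^{2/3}$ are analytic with non-zero derivative at $a$ and $b$ respectively. So the increasing map $\alpha$ carrying the standard semicircle law to it is analytic on $[-2,2]$, with $\alpha'>0$. With $s=W(e_1)$, the variable $\alpha(s)$ is analytic by its Chebyshev expansion. It satisfies (2.5), because $\widehat T_1$ is the divided difference of $\alpha$ evaluated at left and right multiplication by $d_1$.

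Non-degeneracy cannot be dropped, since $s^2$ is analytic and has an unbounded density.

## 5 Kac Functionals and the Lévy Area of the Free Brownian Bridge

Take $H=L^2[0,1]$. The free Brownian bridge is $\beta(t)=W(k_t)$ with $k_t=\mathbf 1_{[0,t]}-t$, and $\|\beta(t)\|=2\sqrt{t(1-t)}\le1$. Integrating a kernel against $\beta$ amounts to applying, in each variable, the projection $\mathsf Q$ onto functions of mean zero. The Lévy area is
$$\mathcal L=\frac i2\int_0^1[\beta(t),d\beta(t)]=W(f),\qquad f(s,t)=\frac i2\operatorname{sgn}(t-s)-i(t-s). \tag{5.1}$$
The area in [16] is taken over $[0,2\pi]$ and has the law of $2\pi\mathcal L$.

We obtain non-degeneracy from the behaviour of the gradient near time zero. Let $O_\delta$ be the isometry $v\mapsto\delta^{-1/2}v(\cdot/\delta)$ of $H$ onto $L^2[0,\delta]$, extended to $\mathcal F$. Put
$$q=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]},\qquad T^\delta=\sum_h\langle e_h,O_\delta q\rangle\,T_h .$$
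Thus $T^\delta$ is the gradient in the unit direction $O_\delta q$.

**Lemma 5.2.** *Let $X$ be analytic. Suppose that $|\delta^{-\sigma}T^\delta-O_\delta UO_\delta^*|\to0$ as $\delta\to0$, where $\sigma>0$ and $U\neq0$ is Hilbert–Schmidt with finitely many non-zero blocks $P_iUP_j$. Then $X$ is non-degenerate.*

*Proof.* Rescaling $X$, we assume $\|U\|_2=1$. Choose $\gamma\in(0,1)$ such that the compression $U'$ of $U$ to the Fock space of $L^2[\gamma,1]$ satisfies $|U-U'|\le1/10$. Put $\delta_\nu=\delta_0\gamma^\nu$ and $U_\nu=O_{\delta_\nu}U'O_{\delta_\nu}^*$. For small $\delta_0$,
$$|\delta_\nu^{-\sigma}T^{\delta_\nu}-U_\nu|\le1/5\qquad\text{for all }\nu .$$

The operator $U_\nu$ lives on the Fock space of $H_\nu=L^2[\delta_{\nu+1},\delta_\nu]$. Let $E_\nu$ project onto the words whose last letter lies in $H_\nu$. These projections are mutually orthogonal. If $E_\nu\xi=0$, then $W'(v)\xi=\xi\otimes v$ for $v$ of finite degree in the Fock space of $H_\nu$, and the map $v\mapsto\xi\otimes v$ is $\|\xi\|$ times an isometry. Hence
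$$\|\widehat U_\nu(\xi\zeta^*)\|_2=\|U'\|_2\|\xi\|\|\zeta\|\qquad\text{if }E_\nu\xi=E_\nu\zeta=0 .$$

For arbitrary unit vectors $\xi,\zeta$ there is $\nu\in\{1,\dots,m\}$ with $\|E_\nu\xi\|^2+\|E_\nu\zeta\|^2\le2/m$. For this $\nu$,
$$\|\widehat U_\nu(\xi\zeta^*)\|_2\ge\tfrac9{10}(1-2/m)-2|U'|\sqrt{2/m}.$$
Fix $m$ so large that the right side is at least $7/10$. Then
$$\|\widehat T(\xi\zeta^*)\|\ge\big\|\widehat{T^{\delta_\nu}}(\xi\zeta^*)\big\|_2\ge\delta_m^\sigma/2,$$
which is (2.5). ∎

**Theorem 5.3.** *Let $V\colon[-1,1]\to\mathbb R$ be real analytic on the closed interval and let $\lambda\in\mathbb R$. Suppose that $V$ is non-constant or $\lambda\ne0$. Then*
$$X=\int_0^1V(\beta(t))\,dt+\lambda\mathcal L$$
*is analytic and non-degenerate. Its law has the form (1.2), and its density and endpoints are determined by (3.2) as in Theorem 4.5.*

*Proof.* Put $\hat k_t=k_t/\|k_t\|$. Then
$$V(\beta(t))=\sum_nc_n(t)\,W(\hat k_t^{\otimes n}),$$
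where $c_n(t)$ are the coefficients of $y\mapsto V(2\|k_t\|y)$ in the Chebyshev polynomials of the second kind. These functions are holomorphic and uniformly bounded inside a fixed ellipse with foci $\pm1$. So $|c_n(t)|\le Ce^{-\kappa n}$ uniformly in $t$, and $X$ is analytic.

Let $\chi(t)=\min(t,1-t)$ be the primitive of $q$. Then $\langle O_\delta q,k_{\delta t}\rangle=\delta^{1/2}\chi(t)$ for $t\le1$, while $\langle O_\delta q,k_t\rangle=0$ for $t\ge\delta$. So only the times $t\le\delta$ in the integral contribute to $T^\delta$.

Suppose first that $\lambda=0$, and write $V(x)=V(0)+v_px^p+V_1(x)$ with $p\ge1$, $v_p\ne0$ and $V_1(x)=O(x^{p+1})$. For $t\le\delta$ the Chebyshev coefficients arising from $V_1$ are $O(\delta^{(p+1)/2}e^{-\kappa n})$. So $V_1$ contributes $O(\delta^{(p+3)/2})$ to $T^\delta$ in the norm $|\cdot|$. By the Leibniz rule the term $v_px^p$ contributes
$$v_p\,\delta^{3/2}\int_0^1\chi(t)\sum_{i+j=p-1}\beta(\delta t)^i\,P\,\beta(\delta t)^j\,dt .$$
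Uniformly in $t$ we have $\delta^{-1/2}k_{\delta t}=O_\delta\mathbf 1_{[0,t]}+O(\delta^{1/2})$ in $H$. So the convergence required in Lemma 5.2 holds with $\sigma=1+p/2$ and
$$U=v_p\int_0^1\chi(t)\sum_{i+j=p-1}W(\mathbf 1_{[0,t]})^i\,P\,W(\mathbf 1_{[0,t]})^j\,dt .$$
This operator is non-zero, because $P_{p-1}U\Omega=v_p\int\chi(t)\mathbf 1_{[0,t]}^{\otimes(p-1)}dt\ne0$.

Now let $\lambda\ne0$. By (5.1), the gradient of $\mathcal L$ in the direction $O_\delta q$ is $w\Omega^*+\Omega w^*$, where
$$w=\int_0^1f(\cdot,t)\,(O_\delta q)(t)\,dt=-i\delta\,O_\delta\chi+O(\delta^{3/2}).$$
The contribution of $V$ is $O(\delta^{3/2})$ by the first case. So Lemma 5.2 applies with $\sigma=1$ and $U=i\lambda(\Omega\chi^*-\chi\Omega^*)$.

In both cases Theorem 4.5 completes the proof. ∎

## 6 Higher Lévy Areas

Iterated integrals of higher order call for a different test. By a *product* in $H^{\otimes n}$ we mean a tensor $u\otimes v$ with $u\in H^{\otimes j}$, $v\in H^{\otimes(n-j)}$ and $0<j<n$.

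**Proposition 6.1.** *Let $X=\sum_{j\le n}W(f_j)$ be self-adjoint, with $n\ge2$. If $f_n$ is not a finite sum of products, then $X$ is non-degenerate and its law has the form (1.2).*

*Proof.* Let $\Sigma$ be the union of the spaces $\sum_{0<j<n}E_j\otimes H^{\otimes(n-j)}$, over all subspaces $E_j\subset H^{\otimes j}$ of dimension at most four. We may always take $E_j$ orthogonal to $\sum_{i<j}E_i\otimes H^{\otimes(j-i)}$. So every element of $\Sigma$ is an orthogonal sum of products $u\otimes v$ with $\|u\|=1$, at most four for each $j$. Taking weak limits of the factors shows that $\Sigma$ is closed. Hence $\operatorname{dist}(f_n,\Sigma)>0$.

Let $Y,Z\in\mathcal A$ with $\|Y\Omega\|=\|Z\Omega\|=1$. Condition (2.4) depends on $Y$ only through $Y^*Y$, so by approximation we may assume that $Y$ is invertible. The vector $w_h=T_hZZ^*\Omega$ has degree at most $n-1$, its component of that degree is $r_h^*f_n$, and $\|YT_hZ\|_2\ge\|Yw_h\|$. It is therefore enough to prove
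$$\operatorname{dist}(f_n,\Sigma)\le2^{n-1}\Big(\sum_h\|Yw_h\|^2\Big)^{1/2}. \tag{6.2}$$

Let $H_m$ be the span of $e_1,\dots,e_m$. Put $\mathcal U_j=Y\big(\bigoplus_{i\le j}H_m^{\otimes i}\big)$, with $\mathcal U_{-1}=0$, and let $Q_j$ be the projection onto $\mathcal U_j$. The map $\Lambda_j=(1-Q_{j-1})Y$ is a bijection from $H_m^{\otimes j}$ onto $\mathcal U_j\ominus\mathcal U_{j-1}$. Fix $j\ge1$, write $Q=Q_{j-1}$, and for $v=(v_h)\in\mathcal U_{j-1}^m$ put
$$Mv=(1-Q)\sum_hd_hv_h,\qquad \mathfrak b(v)=\Big\|Q\sum_hr_hv_h\Big\|^2+\Big\|(1-Q)\sum_hr_h^*v_h\Big\|^2 .$$
Since $Y$ commutes with $d_h$, the map $M$ vanishes on $\mathcal U_{j-2}^m$ and $\Lambda_j=M(\Lambda_{j-1}\otimes1)$. From $\|\sum r_hv_h\|=\|v\|$ we get $\mathfrak b(v)^{1/2}\ge\|v\|-\|Mv\|$. The trace of the form $\mathfrak b$ is
$$\sum_{h\le m}\|r_h^*Q\|_2^2\le\dim\mathcal U_{j-1}=1+\dim\mathcal U_{j-2}^m .$$
Hence $M$ has at most four singular values in $[0,1/2]$ on the orthogonal complement of $\mathcal U_{j-2}^m$. So there is an operator $F_j$ on $H_m^{\otimes j}$ of rank at most four with
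$$\|(\Lambda_{j-1}\otimes1)(1-F_j)u\|\le2\|\Lambda_ju\|\qquad\text{for all }u.$$

Let $u_{n-1}$ be the projection of $f_n$ onto $H_m^{\otimes n}$, and define $u_{j-1}=((1-F_j)\otimes1)u_j$ for $j=n-1,\dots,1$. Then $u_{n-1}-u_0\in\Sigma$. Since $\Lambda_0$ is isometric,
$$\|u_0\|\le2^{n-1}\|(\Lambda_{n-1}\otimes1)u_{n-1}\|\le2^{n-1}\Big(\sum_{h\le m}\|Yw_h^{(m)}\|^2\Big)^{1/2},$$
where $w_h^{(m)}$ is the projection of $w_h$ onto the Fock space of $H_m$. Letting $m\to\infty$ gives (6.2). ∎

Let $\Delta_n=\{0<t_1<\dots<t_n<1\}$. We define the *Lévy area of order $n$* of the free Brownian bridge by
$$\mathcal L_n=\operatorname{Re}\big(i^{n-1}\,W(\mathsf Q^{\otimes n}\mathbf 1_{\Delta_n})\big),$$
so that $\mathcal L_2=\mathcal L$.

**Corollary 6.3.** *For every $n\ge2$ the law of $\mathcal L_n$ has the form (1.2). This remains true after adding any self-adjoint sum of Wigner integrals of order less than $n$.*

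*Proof.* The kernel of $\mathcal L_n$ is
$$f_n=\tfrac12i^{n-1}\,\mathsf Q^{\otimes n}\big(\mathbf 1_{\Delta_n}+(-1)^{n-1}\mathbf 1_{\Delta_n^*}\big),$$
where $\Delta_n^*$ is the reversed simplex. Take $m$ disjoint intervals. On the $j$th choose real functions $q_j,q_j'$ of mean zero with $\int\chi_j^{n-1}q_j'\neq0$, where $\chi_j(t)=\int_0^tq_j$.

Pair $f_n$ with $q_{j_1}\otimes\dots\otimes q_{j_{n-1}}\otimes q'_{j_n}$. If all indices equal $j$, the result is
$$\frac{i^{n-1}}{(n-1)!}\int\chi_j^{n-1}q_j'\ne0 .$$
Otherwise each simplex integral either vanishes because of the order of the supports, or contains a factor $\int_{\Delta_k}q_j^{\otimes k}=(\int q_j)^k/k!=0$. The pairings thus form a diagonal tensor with $m$ non-zero entries.

By Naslund [14], the partition rank of a diagonal tensor is its number of non-zero entries. In particular such a tensor is not a sum of fewer than $m$ products. Since $m$ is arbitrary, $f_n$ is not a finite sum of products, and Proposition 6.1 applies. ∎
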